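# Recovery of Balanced Continuous Latent Variable Models by Maximum Smoothed Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum smoothed likelihood estimator fits a finite mixture of nonparametric product densities. We study its global optimum, with a Gaussian kernel and a suitably shrinking bandwidth, when the number of fitted components grows and the data come from a possibly continuous mixture with finite average Fisher information. No mixing distribution is identifiable in this setting. We prove that the estimator is nevertheless consistent whenever the true components form an exponential family whose sufficient statistic satisfies a pointwise balance condition. The latent dimension, the latent distribution, the statistic and the base densities are all unknown. On a cube, balance is also necessary for consistency under all base densities and latent distributions. For bounded latent variables on a cube, the usual univariate bandwidth suffices in every dimension. For arbitrary mixtures of uniformly smooth, uniformly positive components on a cube, we bound the limiting error by a power of the latent information per coordinate.

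*AMS Subject Classification:* 62G05; 62H25; 62H30

## 1. Introduction

Nonparametric mixtures with conditionally independent coordinates are commonly fitted by maximizing the smoothed likelihood of Levine et al. (2011), which is built on the nonlinear smoother of Eggermont and LaRiccia (1995). Zhu and Hunter (2016) rewrote the criterion as a Kullback-Leibler divergence plus a roughness penalty. They proved that an optimum exists and is a fixed point of the nonlinearly smoothed majorization-minimization (NSMM) algorithm. Du Roy de Chaumaray et al. (2025) obtained consistency and convergence rates. All of this work takes the number of components to be finite and known. Finiteness is also essential to the identifiability theorems of Hall and Zhou (2003) and Allman et al. (2009), and to the order estimator of Kwon and Mbakop (2021).

The random-effects models that motivate conditional independence, such as that of Laird and Ware (1982), usually have a continuous latent variable. The density of an observation is then

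$$g(\mathbf x)=\int\prod_{k=1}^r f_{z,k}(x_k)\,\Pi(dz).\tag{1}$$

It is natural to fit (1) by letting the number of components grow, but identifiability is then lost. Any product density $f$ is the average of the product densities $f(\mathbf x)\{1\pm\phi(x_1)\}$, where $\phi$ is small and centered. An ordinary likelihood cannot distinguish the true representation of $g$ from infinitely many others.

The established remedies restrict the competing representations. Nonparametric maximum likelihood (Lindsay 1983) takes the family $\{f_z\}$ as known. Hu and Schennach (2008) fix the latent dimension and impose injectivity and a normalization. A recent preprint (arXiv:2612.49199) studies identifiability within a class of exponential-family models. Closest to our argument is minimum trace factor analysis, which recovers a linear factor structure of unknown rank from a covariance matrix (Della Riccia and Shapiro 1982; Saunderson et al. 2012). It concerns second moments only.

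This paper shows that the roughness penalty already present in the smoothed likelihood can select the true representation from among *all* mixtures of products. We consider global optima, with a Gaussian kernel, finite average Fisher information, and the conditions on bandwidth and tails given in Sections 2 and 3. There are three main results.

1. Suppose $f_{z,k}\propto b_k\exp(z^\top t_k)$ with $z\in\mathbb R^q$, the form that arises from the sufficiency principle of Bartholomew (1984). If the Jacobian of $\sum_k t_k(x_k)$ is everywhere annihilated by some correlation matrix, the fitted mixing distribution converges to the true one. The estimator is not told $q$, $\Pi$, $b_k$ or $t_k$, or that the family is exponential (Theorems 4.2 and 4.3).
2. On a cube this condition is sharp. If it fails at one point, the estimator with an unrestricted number of components is inconsistent for some $b_k$ and $\Pi$ (Theorem 4.5).
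3. For any model (1) on a cube with uniformly smooth marginals bounded away from zero, the limiting error is small when the mutual information between the latent variable and the observation is small relative to $r$ (Theorem 4.6).

## 2. Reframing the Estimation Problem

### 2.1. Setup and Notation

Let $\mathcal X$ be $[0,1]$ or $\mathbb R$, and let $\Omega=\mathcal X^r$ with $r\ge2$ fixed. On $\mathbb R$, the kernel $s_h(\cdot,x)$ is the $N(x,h^2)$ density. On $[0,1]$ it is the reflected version

$$s_h(u,x)=1+2\sum_{\nu\ge1}e^{-\nu^2\pi^2h^2/2}\cos(\nu\pi u)\cos(\nu\pi x),\tag{2}$$

which meets the kernel conditions of Zhu and Hunter (2016) for each $h$. We take $h\le 1$, so that $s_h\le2/h$.

Let $S_h$ denote smoothing by the product kernel, and put $\mathcal N_hf=\exp(S_h\log f)$. For a density $f$, let $Pf$ be the product of its marginals. Write

$$KL(f,v)=\int\Big(f\log\frac fv+v-f\Big),\qquad H(f)=-\int f\log f,\qquad I(f)=4\int|\nabla\sqrt f|^2 .$$

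The Fisher information $I(f)$ is infinite unless $\sqrt f$ belongs to the Sobolev space $H^1(\Omega)$. It is lower semicontinuous in $L^1$ and additive over the factors of a product. The Cauchy-Schwarz inequality gives $I(Pf)\le I(f)$.

We use de Bruijn's identity and the decrease of Fisher information along the heat flow (Stam 1959; Barron 1986) in the following form. For a probability measure $\gamma$ and a density $f$ of finite entropy, both with finite second moments, and for $0<\varepsilon<1$,

$$H(S_h\gamma)-H(S_{\varepsilon h}\gamma)\ge\tfrac12(1-\varepsilon^2)h^2I(S_h\gamma),\tag{3}$$

$$\tfrac12h^2I(S_hf)\le H(S_hf)-H(f)\le\tfrac12h^2I(f).\tag{4}$$

The same proofs apply on the cube, because even reflection turns $S_h$ into convolution on a torus.

Let $\mathcal P$ be the set of product densities on $\Omega$, with the metric

$$\rho(f,v)^2=\frac1r\sum_{k=1}^r\big\|\sqrt{f_k}-\sqrt{v_k}\big\|_2^2 .$$

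This is a bounded Polish space with the $L^1$ topology. The associated quadratic Wasserstein distance $W$ metrizes weak convergence of probability measures on $\mathcal P$. For such a measure $Q$, put

$$g_Q=\int f\,Q(df),\qquad \mathcal I(Q)=\int I(f)\,Q(df).$$

We call $Q$ a *decomposition* of $g$ if $g_Q=g$. Our standing assumption is the following.

**(i)** The observations $\mathbf X_1,\dots,\mathbf X_n$ are independent with density $g$, which has a decomposition $Q_0$ with $\mathcal I(Q_0)<\infty$. If $\mathcal X=\mathbb R$, then $g$ has finite moments of all orders.

Since $\sup f_k\le1+I(f_k)^{1/2}$, assumption (i) makes $H(f)$ integrable under $Q_0$ and makes $H(g)$ finite.

### 2.2. Main Optimization Problem

Following Zhu and Hunter (2016), we minimize

$$l(\mathbf e)=-\frac1n\sum_{i=1}^n\log\sum_{j=1}^m(\mathcal N_he_j)(\mathbf X_i)+\int\sum_{j=1}^me_j\tag{5}$$

over $m$-tuples of nonnegative integrable product functions.

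Let $G_n$ be the empirical distribution. An $n\times m$ stochastic matrix $w$ defines weights $\lambda_j$ and probability measures $\gamma_j$ through $\lambda_j\gamma_j=n^{-1}\sum_iw_{ij}\delta_{\mathbf X_i}$. Put

$$J(w)=1+\sum_{j=1}^m\lambda_j\{KL(\gamma_j,G_n)+H(PS_h\gamma_j)\},$$

omitting terms with $\lambda_j=0$. Up to a constant, $J$ is a multivariate information bottleneck functional (Slonim et al. 2006).

**Lemma 2.1.** *The function (5) has a minimizer. Every minimizer has the form $\hat e_j=\lambda_j\hat f_j$ with $\hat f_j=PS_h\gamma_j$, for some $w$ such that $l(\hat{\mathbf e})=J(w)$.*

*Proof.* See Appendix A.1. ∎

On the cube, existence and the form of the minimizer are due to Zhu and Hunter (2016). We fix any measurable choice of minimizer and study the fitted mixing distribution and density

$$\hat Q_n=\sum_j\lambda_j\delta_{\hat f_j},\qquad \hat g=\sum_j\hat e_j .$$

## 3. The Decomposition Selected by Smoothing

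### 3.1. A Finite-Sample Inequality

When $m>n$, Carathéodory's theorem shows that the number of components is no longer a constraint. The fit is then, on average, hardly rougher than any decomposition of $g$.

**Proposition 3.1.** *Assume (i) and $m>n$. For $0<\varepsilon<1$,*

$$E\Big[\tfrac12(1-\varepsilon^2)h^2\,\mathcal I(\hat Q_n)+KL(S_hG_n,\hat g)\Big]\le\tfrac12h^2\,\mathcal I(Q_0)+E\,KL(S_{\varepsilon h}G_n,S_{\varepsilon h}g).$$

*Proof.* See Appendix A.2. ∎

### 3.2. Limits of the Estimator

Let $m$ and $h$ depend on $n$, with $h\to0$. We consider two regimes.

**(ii)** We have $m>n$ and $nh^{r+2}\to\infty$. If $\mathcal X=\mathbb R$, then $nh^{r+2+\delta}\to\infty$ for some $\delta>0$.

**(ii′)** We have $\mathcal X=[0,1]$ and $m(\log n)^{3/2}=o(nh^3)$. There are distributions $Q_n$ with at most $m$ atoms, each atom bounded between two fixed positive constants, such that $\|g_{Q_n}-g\|_1=o(h^2)$ and $\mathcal I(Q_n)\to\mathcal I(Q_0)$.

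The bandwidth condition in (ii′) does not involve $r$.

**Theorem 3.2.** *Assume (i) and either (ii) or (ii′). Every subsequence of $\hat Q_n$ has a further subsequence that converges in distribution with respect to $W$. Each limit $Q$ is almost surely a decomposition of $g$, and $E\,\mathcal I(Q)\le\mathcal I(Q_0)$.*

*Proof.* See Appendix A.3. ∎

Under (ii), the theorem applies to every decomposition with finite $\mathcal I$, so the limits minimize $\mathcal I$ among all decompositions. This variational problem resembles the common information problem of Wyner (1975), with the roughness penalty of Good and Gaskins (1971) in place of mutual information.

## 4. Recovery of the Latent Structure

### 4.1. The Score Covariance Matrix

Given a decomposition $Q$ with $\mathcal I(Q)<\infty$, draw $f$ from $Q$ and then $\mathbf X$ from $f$. Define

$$C_Q(\mathbf x)=\operatorname{Cov}\{\nabla\log f(\mathbf X)\mid\mathbf X=\mathbf x\}.$$

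The next lemma is a continuous relative of the Dutch identity of Holland (1990).

**Lemma 4.1.** *For $g$-almost every $\mathbf x$, the conditional mean of $\nabla\log f(\mathbf X)$ is $\nabla g/g$, and the off-diagonal entries of $C_Q(\mathbf x)$ depend only on $g$. Moreover,*

$$\mathcal I(Q)=I(g)+\int g\,\operatorname{tr}C_Q.\tag{6}$$

*Proof.* Write $\sigma_k=f_k'/f_k$, and recall that $f_k'=0$ almost everywhere on $\{f_k=0\}$. Since $f$ is a product, $\partial_kf=\sigma_kf$ and $\partial_k\partial_lf=\sigma_k\sigma_lf$ for $k\ne l$. These functions are integrable with respect to $Q(df)\,d\mathbf x$, because $E|\sigma|^2=\mathcal I(Q)$. Integrating over $Q$ gives the weak derivatives

$$\partial_kg=g\,E(\sigma_k\mid\mathbf x),\qquad\partial_k\partial_lg=g\,E(\sigma_k\sigma_l\mid\mathbf x).$$

This proves the first two claims. Equation (6) is the conditional variance decomposition of $E|\sigma|^2$. ∎

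At each point, therefore, the penalty charges the trace of a positive semidefinite matrix whose off-diagonal entries are prescribed. This is the objective of minimum trace factor analysis.

### 4.2. Exact Recovery

Consider the following model.

**(iii)** The distribution $Q_0$ is the law of $f_Z$, where $Z$ has distribution $\Pi$ on $\mathbb R^q$ and

$$f_z(\mathbf x)=e^{-A(z)}\prod_{k=1}^rb_k(x_k)\,e^{z^\top t_k(x_k)}.$$

Here $A(z)$ is the normalizing constant, and $b_k:\mathcal X\to(0,\infty)$ and $t_k:\mathcal X\to\mathbb R^q$ are continuously differentiable. With $t(\mathbf x)=\sum_kt_k(x_k)$, no nonzero $v$ makes $v^\top t$ constant.

The last requirement can always be met by lowering $q$. Let $T(\mathbf x)$ be the $r\times q$ matrix with rows $t_k'(x_k)^\top$. Call a matrix $T$ *balanced* if $RT=0$ for some positive semidefinite $r\times r$ matrix $R$ with unit diagonal.

**(iv)** The matrix $T(\mathbf x)$ is balanced for every $\mathbf x\in\Omega$.

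For $q=1$, balance says that segments of lengths $|T_k|$ can close up into a polygon, that is, $|T_k|\le\sum_{l\ne k}|T_l|$ for all $k$. For general $q$, Saunderson et al. (2012) prove that $T$ is balanced whenever all its leverages are below $1/2$. The leverages are the diagonal entries of the orthogonal projector onto the column space of $T$.

**Theorem 4.2.** *Assume (i), (iii) and (iv). Every decomposition $Q\ne Q_0$ of $g$ satisfies $\mathcal I(Q)>\mathcal I(Q_0)$.*

*Proof.* See Appendix A.4. ∎

The competitor $Q$ is an arbitrary distribution on the infinite-dimensional space $\mathcal P$.

**Theorem 4.3.** *Assume (i), (iii) and (iv), and let $h\to0$. Then $W(\hat Q_n,Q_0)\to0$ in probability in each of the following cases:*

*(a) condition (ii) holds;*

*(b) $\mathcal X=[0,1]$, $\Pi$ has compact support, $(\log n)^q=o(m)$, and $m(\log n)^{3/2}=o(nh^3)$.*

*Proof.* See Appendix A.5. ∎

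In case (b), the choices $h=n^{-1/5}$ and $m=\lceil n^{1/5}\rceil$ work for every $r$ and $q$.

*Remark 1.* The following models satisfy (iii) and (iv).

- **Linear random effects.** Let $\mathbf X=\mu+\Lambda Z+\epsilon$, where $\epsilon\sim N(0,\Psi)$ is independent of $Z$, $\Psi$ is diagonal and positive definite, and $\Lambda$ has full column rank. Then $T=\Psi^{-1}\Lambda$, and it suffices that this matrix have leverages below $1/2$. Assumption (i) holds for every law of $Z$ with all moments finite. A random intercept with equal error variances is balanced for every $r\ge2$.
- **One nonlinear factor.** Let $q=1$ and $c\le|t_k'|\le(r-1)c$ for some $c>0$ and all $k$.
- **Several nonlinear factors.** Let $t_k=a_k\tau_k$, where $a_k\in\mathbb R^q$ and the scalar functions $\tau_k$ satisfy $0<c\le|\tau_k'|\le\kappa c$. It suffices that the matrix with rows $a_k^\top$ have rank $q$ and leverages below $1/(2\kappa^2)$, since rescaling its rows by $\tau_k'$ multiplies each leverage by at most $\kappa^2$.

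The fit also yields consistent predictions of an individual subject's latent density.

**Corollary 4.4.** *Under the conditions of Theorem 4.3, let $\varphi$ be bounded and continuous on $\mathcal P$. Then $\hat\varphi=\sum_j\varphi(\hat f_j)\hat e_j/\hat g$ converges in $L^1(g)$, in probability, to $\varphi_0(\mathbf x)=E\{\varphi(f_Z)\mid\mathbf X=\mathbf x\}$.*

*Proof.* By Skorokhod's representation and dominated convergence, the map $Q\mapsto N_Q=\int\varphi(f)f\,Q(df)$ is continuous into $L^1$. The same is true of $Q\mapsto g_Q$. Now use $g(\hat\varphi-\varphi_0)=\hat\varphi(g-\hat g)+N_{\hat Q_n}-N_{Q_0}$. ∎

### 4.3. Necessity of Balance

**Theorem 4.5.** *Let $\mathcal X=[0,1]$, and let $t_1,\dots,t_r$ be as in (iii). Suppose that $T(\mathbf x^0)$ is not balanced at some point $\mathbf x^0$. Then there are $b_1,\dots,b_r$ and $\Pi$ satisfying (i) and (iii) for which $Q_0$ does not minimize $\mathcal I$ among the decompositions of $g$. For this model, under (ii), $\hat Q_n$ does not converge in probability to $Q_0$.*

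*Proof.* See Appendix A.6. ∎

On the cube and under (ii), Theorems 4.3 and 4.5 thus characterize the statistics $t$ for which the estimator is consistent under all base densities and latent distributions allowed by (i) and (iii).

### 4.4. Approximate Recovery of General Models

We now drop (iii) and (iv). Let $\mathrm{MI}=H(g)-\int H(f)\,Q_0(df)$ be the mutual information between the latent component and the observation.

**Theorem 4.6.** *Let $\mathcal X=[0,1]$, and assume (i) and either (ii) or (ii′). Suppose that for some integer $s\ge2$, $Q_0$-almost surely, $f_k\ge1/M$ and $\|f_k\|_{C^s}\le M$ for all $k$. Then*

$$\limsup_{n\to\infty}E\,W(\hat Q_n,Q_0)^2\le K\Big(\frac{\mathrm{MI}}r\Big)^{1-1/s},$$

*where $K$ depends only on $M$ and $s$. If in addition the components are indexed by $z\in[0,1]^q$ with $\|f_{z,k}-f_{z',k}\|_\infty\le M|z-z'|$, then $\mathrm{MI}\le q\log(1+\sqrt r)+qM^3$.*

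*Proof.* See Appendix A.7. ∎

## 5. Discussion

Nonlinear smoothing was introduced into finite mixtures to obtain an objective function with a descent property. When the number of components grows, it also chooses among observationally equivalent representations. For balanced exponential families it chooses the true one, so a criterion designed for clustering consistently estimates a nonlinear factor model of unknown dimension.

The results have three limitations. They concern global minimizers of (5), which the NSMM iteration is not guaranteed to reach. They use the heat semigroup, and so cover only the Gaussian kernel and its reflection. We have not proved rates in $n$ for the mixing distribution, and we do not claim that the bandwidth conditions are the weakest possible.

Balance depends on the scales of the coordinates, as does the use of a common bandwidth. For example, if $q=1$ and no $t_k'$ vanishes, the model is balanced in the coordinates $t_k(x_k)$. Learning such a change of scale from the data is a natural next problem.

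## Appendix A. Mathematical Proofs

### A.1. Proof of Lemma 2.1

The observations are almost surely distinct. Define

$$\Phi(\mathbf e,w)=\frac1n\sum_{i,j}w_{ij}\log\frac{w_{ij}}{\mathcal N_he_j(\mathbf X_i)}+\int\sum_je_j.$$

Jensen's inequality gives $l(\mathbf e)=\min_w\Phi(\mathbf e,w)$. The kernel is symmetric and $\log e_j$ is additive, so

$$\int\log\mathcal N_he_j\,d\gamma_j=\int(S_h\gamma_j)\log e_j=\int(PS_h\gamma_j)\log e_j .$$

Also $n^{-1}\sum_iw_{ij}\log w_{ij}=\lambda_jKL(\gamma_j,G_n)+\lambda_j\log\lambda_j$. Hence

$$\Phi(\mathbf e,w)=J(w)+\sum_jKL(\lambda_jPS_h\gamma_j,e_j).$$

The function $J$ is continuous on a compact set. The last sum is nonnegative, and vanishes exactly when $e_j=\lambda_jPS_h\gamma_j$ for all $j$. Both claims follow. ∎

### A.2. Proof of Proposition 3.1

*Upper bound.* For a distribution $Q$ on $\mathcal P$, put $p_Q=\int\mathcal N_hS_hf\,Q(df)$. If $\mathcal I(Q)<\infty$ and $g_Q$ has a finite second moment, the log-sum inequality and (4) give

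$$\int g_Q\log\frac{g_Q}{p_Q}\le\iint f\log\frac f{\mathcal N_hS_hf}\,Q(df)=\int\{H(S_hf)-H(f)\}\,Q(df)\le\tfrac12h^2\mathcal I(Q).\tag{7}$$

The vector $(p_{Q_0}(\mathbf X_i))_{i\le n}$ lies in the convex hull of the vectors $(\mathcal N_hS_hf(\mathbf X_i))_{i\le n}$, so it is a convex combination of $n+1$ of them. Since $m>n$, we obtain $l(\hat{\mathbf e})\le1-n^{-1}\sum_i\log p_{Q_0}(\mathbf X_i)$. By (7),

$$E\,l(\hat{\mathbf e})\le1+H(g)+\tfrac12h^2\mathcal I(Q_0).\tag{8}$$

*Lower bound.* Take $w$ from Lemma 2.1. Smoothing decreases $KL$, and $\sum_j\lambda_j\gamma_j=G_n$. Therefore

$$\sum_j\lambda_jKL(\gamma_j,G_n)\ge\sum_j\lambda_jKL(S_{\varepsilon h}\gamma_j,S_{\varepsilon h}G_n)=H(S_{\varepsilon h}G_n)-\sum_j\lambda_jH(S_{\varepsilon h}\gamma_j).$$

Furthermore, $H(\hat f_j)=H(S_h\gamma_j)+KL(S_h\gamma_j,\hat f_j)$. Applying (3), the inequality $I(\hat f_j)\le I(S_h\gamma_j)$ and the joint convexity of $KL$, we find

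$$l(\hat{\mathbf e})\ge1+H(S_{\varepsilon h}G_n)+\tfrac12(1-\varepsilon^2)h^2\mathcal I(\hat Q_n)+KL(S_hG_n,\hat g).$$

Finally,

$$E\,H(S_{\varepsilon h}G_n)=H(S_{\varepsilon h}g)-E\,KL(S_{\varepsilon h}G_n,S_{\varepsilon h}g),$$

and $H(S_{\varepsilon h}g)\ge H(g)$. Comparison with (8) completes the proof. ∎

### A.3. Proof of Theorem 3.2

**Step 1: compactness.** We show that the conclusion holds for any random distributions $\tilde Q_n$ such that

$$E\|g_{\tilde Q_n}-g\|_1\to0,\qquad\limsup_nE\int\min(I,L)\,d\tilde Q_n\le\mathcal I(Q_0)\quad\text{for every }L>0.\tag{9}$$

Let $\bar Q_n=E\tilde Q_n$. The densities $g_{\bar Q_n}$ converge in $L^1$, so they are tight. Hence $\sup_n\int\psi\,g_{\bar Q_n}<\infty$ for some continuous $\psi\ge0$ with compact sublevel sets.

By Rellich's theorem, the set $\mathcal K_L=\{f\in\mathcal P:I(f)\le L,\ \int\psi f\le L\}$ is compact. Markov's inequality gives $\limsup_n\bar Q_n(\mathcal K_L^c)=O(1/L)$. Thus the mean measures are tight, and so are the laws of the $\tilde Q_n$.

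The map $Q\mapsto\|g_Q-g\|_1$ is bounded and continuous, and $Q\mapsto\int\min(I,L)\,dQ$ is bounded and lower semicontinuous. The portmanteau theorem, followed by $L\to\infty$, gives the asserted properties of each limit.

**Step 2: regime (ii).** For $0<\eta\le1$, write $\hat u=S_\eta G_n$, $u=S_\eta g$ and $a=(2/\eta)^r/n$. Pointwise, $E\hat u=u$ and $E\hat u^2\le u^2+au$. Jensen's inequality, applied to the law weighted by $\hat u/u$, gives

$$E\,KL(\hat u,u)\le\int u\log(1+a/u).$$

On the cube, the right side is at most $a$. On $\mathbb R^r$, it is at most $\alpha^{-1}a^\alpha\int u^{1-\alpha}$, where we take $\alpha=2/(2+\delta)$. Hölder's inequality and the moment assumption bound the last integral uniformly in $\eta$. In both cases, (ii) yields

$$E\,KL(S_{\varepsilon h}G_n,S_{\varepsilon h}g)=o(h^2)\qquad\text{for each fixed }\varepsilon\in(0,1].$$

Letting $n\to\infty$ and then $\varepsilon\to0$ in Proposition 3.1 gives $\limsup_nE\,\mathcal I(\hat Q_n)\le\mathcal I(Q_0)$. The proposition also gives $E\,KL(S_hG_n,\hat g)\to0$. Pinsker's inequality and $\|S_hg-g\|_1\to0$ then imply $E\|\hat g-g\|_1\to0$. So $\hat Q_n$ satisfies (9).

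**Step 3: regime (ii′).** We use a finite approximation in the manner of Barron and Cover (1991).

By (2), a univariate density $S_h\gamma$ is determined by the numbers $\int\cos(\nu\pi x)\,d\gamma\in[-1,1]$. For large $n$, two such densities are within $1/n$ in the supremum norm if their first $\lceil h^{-1}\sqrt{\log n}\rceil$ numbers agree to within $n^{-2}$. Choose one representative $u$ from each nonempty cell of this grid, and replace it by the density $(u+1/n)/(1+1/n)$. Round the weights up to multiples of $1/(nm)$ and renormalize them.

This produces a deterministic family $\mathcal E_n$ of mixtures of positive product densities, with

$$\log|\mathcal E_n|=O\{mh^{-1}(\log n)^{3/2}\}=o(nh^2).$$

It contains a data-dependent member $(\pi_j,v_j)_{j\le m}$ with

$$\lambda_j\le(1+1/n)\pi_j,\qquad\hat f_j\le(1+1/n)^rv_j.\tag{10}$$

Put $p=\sum_j\pi_j\mathcal N_hv_j$. The operator $\mathcal N_h$ is monotone and homogeneous, so $\sum_j\mathcal N_h\hat e_j\le(1+1/n)^{r+1}p$. Comparing $\hat{\mathbf e}$ with the smoothed atoms of $Q_n$ gives

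$$E\,\frac1n\sum_i\log\frac gp(\mathbf X_i)\le\int g\log\frac g{p_{Q_n}}+\frac{r+1}n\le\tfrac12h^2\mathcal I(Q_0)+o(h^2).\tag{11}$$

For the last inequality, note that $g$, $g_{Q_n}$ and $p_{Q_n}$ lie between fixed positive constants. Replacing $g$ by $g_{Q_n}$ therefore changes the integral by $o(h^2)$, after which (7) applies.

Let $\alpha\in\{1/2,1\}$ and $B_\alpha(p)=\int g^{1-\alpha}p^\alpha$. For each fixed member of $\mathcal E_n$, the variable $B_\alpha(p)^{-n}\prod_i(p/g)^\alpha(\mathbf X_i)$ has mean one. For the selected member its mean is at most $|\mathcal E_n|$. Jensen's inequality and (11) now give

$$E\{1-B_\alpha(p)\}\le E\{-\log B_\alpha(p)\}\le\tfrac12\alpha h^2\mathcal I(Q_0)+o(h^2).\tag{12}$$

Put $c_j=\int\mathcal N_hv_j$, which is at most one by Jensen's inequality. Then $\int p\le1$, so the case $\alpha=1/2$ implies $E\|p-g\|_1\to0$. The case $\alpha=1$ bounds the roughness penalty:

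$$E\sum_j\pi_j(1-c_j)\le\tfrac12h^2\mathcal I(Q_0)+o(h^2).\tag{13}$$

Define the product densities $\bar v_j=\mathcal N_hv_j/c_j$ and $\tilde v_j=S_h\bar v_j$. Integrating $\log c_j=S_h\log v_j-\log\bar v_j$ against $\bar v_j$, and using (4), gives

$$-\log c_j=KL(\tilde v_j,v_j)+H(\tilde v_j)-H(\bar v_j)\ge KL(\tilde v_j,v_j)+\tfrac12h^2I(\tilde v_j).$$

Consequently,

$$1-c_j\ge\tfrac12h^2e^{-h^2L/2}\min\{I(\tilde v_j),L\},\qquad 1-c_j\ge1-e^{-KL(\tilde v_j,v_j)}\ge\tfrac14\|\tilde v_j-v_j\|_1^2,\tag{14}$$

where the final step is the Bretagnolle-Huber inequality.

Let $\tilde Q_n=\sum_j\pi_j\delta_{\tilde v_j}$. The second condition in (9) follows from (13) and the first bound in (14). The first condition follows from

$$\|g_{\tilde Q_n}-g\|_1\le\sum_j\pi_j(1-c_j)+\|p-g\|_1+\|S_hg-g\|_1 .$$

Finally, (10) implies that $\sum_j|\lambda_j-\pi_j|$ and $\max_j\|\hat f_j-v_j\|_1$ are $O(1/n)$. Together with (13) and the second bound in (14), this gives $W(\tilde Q_n,\hat Q_n)\to0$ in probability. The two sequences therefore have the same limits in distribution. ∎

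### A.4. Proof of Theorem 4.2

**Step 1: rank.** Suppose that $T(\mathbf x)v$ vanishes outside its $k$th entry. The $k$th entry of $RT(\mathbf x)v=0$ shows that this entry vanishes too, because $R_{kk}=1$.

Now suppose $T(\mathbf x)v=0$ at one point. Changing $x_k$ alters only the $k$th entry of $T(\mathbf x)v$, so the vector remains zero. Changing the coordinates one at a time gives $Tv=0$ everywhere, and (iii) forces $v=0$. Thus $T(\mathbf x)$ has rank $q$ everywhere, and it retains rank $q$ when any one row is deleted.

**Step 2: the trace inequality.** Let $Q$ be a decomposition with $\mathcal I(Q)\le\mathcal I(Q_0)$. We apply the duality argument of minimum trace factor analysis at each point.

Write $b(\mathbf x)=\prod_kb_k(x_k)$. Since $\nabla\log f_z=\nabla\log b+Tz$, both $\nabla\log(g/b)$ and the columns of $C_{Q_0}$ lie in the column space of $T$. In particular, $RC_{Q_0}=0$ for the matrix $R$ supplied by (iv). By Lemma 4.1, $D=C_Q-C_{Q_0}$ is diagonal almost everywhere. Hence

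$$\operatorname{tr}D=\operatorname{tr}(RD)=\operatorname{tr}(RC_Q)\ge0 .$$

By (6), $\int g\operatorname{tr}D\le0$. Therefore $\operatorname{tr}(RC_Q)=0$ almost everywhere. Both matrices are positive semidefinite, so $RC_Q=0$ and thus $RD=0$. The diagonal of $RD$ is that of $D$, so $C_Q=C_{Q_0}$ almost everywhere.

**Step 3: the components.** A centered random vector lies almost surely in the column space of its covariance matrix. It follows that for $Q$-almost every $f$, and almost every $\mathbf x$ in the product set $\{f>0\}$, there is a vector $z(\mathbf x)$ with

$$\{\log(f_k/b_k)\}'(x_k)=t_k'(x_k)^\top z(\mathbf x),\qquad k=1,\dots,r.$$

By Step 1, the equations other than the $k$th determine $z(\mathbf x)$, and they do not involve $x_k$. This holds for every $k$, so Fubini's theorem shows that $z(\mathbf x)$ is almost everywhere equal to a constant $z$.

The function $f_k$ is absolutely continuous. On each connected component of $\{f_k>0\}$ it is therefore a positive multiple of $b_k\exp(z^\top t_k)$. That function is continuous and has no zeros in $\mathcal X$, so the component must be all of $\mathcal X$. Hence $f=f_z$, and $Q$ is the law of $f_{Z'}$ for some latent distribution $\Pi'$.

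**Step 4: the latent distribution.** The equality $g_Q=g_{Q_0}$ says that the measures $e^{-A}\Pi$ and $e^{-A}\Pi'$ have finite, equal Laplace transforms at $t(\mathbf x)$ for almost every $\mathbf x$. By Step 1, $t$ maps the interior of $\Omega$ onto an open set, in which these points are dense. By convexity, both transforms are finite and continuous on that open set, so they agree there. Uniqueness of the Laplace transform gives $\Pi'=\Pi$, and hence $Q=Q_0$. ∎

### A.5. Proof of Theorem 4.3

First we verify (ii′) in case (b), by matching moments as in Ghosal and van der Vaart (2001). Let $N=\lceil\log n\rceil$. Carathéodory's theorem provides a distribution $\Pi_n$ on the support of $\Pi$, with at most $(N+1)^q+2$ atoms, under which $I(f_z)$ and all the functions $z^\beta e^{-A(z)}$ with $|\beta|\le N$ have the same means as under $\Pi$. For large $n$, the number of atoms is at most $m$.

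Let $Q_n$ be the corresponding distribution on $\mathcal P$. Its atoms lie between fixed positive constants, and $\mathcal I(Q_n)=\mathcal I(Q_0)$. If $|z^\top t(\mathbf x)|\le B$ on the supports, Taylor expansion of $\exp\{z^\top t(\mathbf x)\}$ gives

$$\|g_{Q_n}-g\|_\infty=O\{B^{N+1}/(N+1)!\}=o(1/n)=o(h^2).$$

Theorem 3.2 therefore applies in both cases. Every subsequential limit $Q$ is almost surely a decomposition of $g$, with $E\,\mathcal I(Q)\le\mathcal I(Q_0)$. By Theorem 4.2, $Q=Q_0$ almost surely. Convergence in distribution to a constant is convergence in probability. ∎

### A.6. Proof of Theorem 4.5

Write $T=T(\mathbf x^0)$ and $a_k=t_k'(x_k^0)$. Semidefinite programming duality, with both programs strictly feasible, gives

$$\min\Big\{\sum_kd_k:TT^\top+\operatorname{diag}(d)\succeq0\Big\}=-\min_R\operatorname{tr}(RTT^\top),$$

where $R$ ranges over the compact set of correlation matrices. The right side is negative because $T$ is not balanced. We can therefore choose $d$ such that $\sum_kd_k<0$ and $TT^\top+\operatorname{diag}(d)$ is positive definite. In particular, $d_k>0$ whenever $a_k=0$.

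Let $V_k$ be the orthogonal projector of $\mathbb R^q$ onto $a_k^\perp$, and put

$$D_k=d_k\frac{a_ka_k^\top}{|a_k|^4}+LV_k,$$

omitting the first term if $a_k=0$. Consider the quadratic form

$$\mathbf y^\top\Sigma\,\mathbf y=\Big|\sum_ky_k\Big|^2+\sum_ky_k^\top D_ky_k,\qquad\mathbf y=(y_1,\dots,y_r)\in(\mathbb R^q)^r.$$

By the choice of $d$, it is positive definite on the subspace where every $V_ky_k=0$. It is therefore positive definite on the whole space for large $L$. Fix such an $L$. The continuous function

$$\Delta(\mathbf x)=\sum_kt_k'(x_k)^\top D_k\,t_k'(x_k)$$

satisfies $\Delta(\mathbf x^0)\le\sum_kd_k<0$.

Take $b_k(x)=\exp\{-\kappa(x-x_k^0)^2\}$ and $\Pi(dz)\propto\exp\{A(z)-|z|^2/2\}\,dz$. Since $A$ grows at most linearly, $\Pi$ has finite moments and (i) holds. The resulting density is

$$g(\mathbf x)\propto b(\mathbf x)\,e^{|t(\mathbf x)|^2/2}=E\prod_kb_k(x_k)\exp\big\{\xi_k^\top t_k(x_k)-\tfrac12t_k(x_k)^\top D_kt_k(x_k)\big\},$$

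where $(\xi_1,\dots,\xi_r)\sim N(0,\Sigma)$. After normalization, the right side is a second decomposition $Q_1$ of $g$, also with finite $\mathcal I$.

Given $\mathbf X=\mathbf x$, the latent vectors of the two decompositions are Gaussian, with the identity and $\Sigma$ as their respective covariance matrices. Thus $\operatorname{tr}C_{Q_1}-\operatorname{tr}C_{Q_0}=\Delta$, and (6) gives

$$\mathcal I(Q_1)-\mathcal I(Q_0)=\int g\Delta .$$

As $\kappa\to\infty$, the density $g$ concentrates at $\mathbf x^0$, so this difference is negative for large $\kappa$. Theorem 3.2, applied with $Q_1$ in place of $Q_0$, shows that $Q_0$ cannot be the limit of $\hat Q_n$. ∎

### A.7. Proof of Theorem 4.6

Let $\mu_k=g(\cdot\mid\mathbf X_{-k})$ be the conditional density of the $k$th coordinate given the others. It is a mixture of true marginals, so $\mu_k\ge1/M$ and $\|\mu_k\|_{C^s}\le M$. Write $I(f_k\mid\mu_k)=\int f_k\{(\log f_k/\mu_k)'\}^2$.

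Let $Q$ be any decomposition with finite $\mathcal I$. Given $(f,\mathbf X_{-k})$, the $k$th coordinate has density $f_k$. Lemma 4.1 therefore gives

$$F(Q):=\mathcal I(Q)-I(g)=\sum_kE\,I(f_k\mid\mu_k).\tag{15}$$

Comparison with the uniform density shows that $\mu_k$ satisfies a Poincaré inequality with constant $M^2/\pi^2$. Applying it to $\sqrt{f_k/\mu_k}$ yields

$$\big\|\sqrt{f_k}-\sqrt{\mu_k}\big\|_2^2\le2\Big\{1-\Big(\int\sqrt{f_k\mu_k}\Big)^2\Big\}\le M^2I(f_k\mid\mu_k).$$

The law $\Gamma$ of the random product density $\prod_k\mu_k$ depends only on $g$, and we have shown that $W(Q,\Gamma)^2\le M^2F(Q)/r$. Hence

$$W(Q,Q_0)^2\le2M^2\{F(Q)+F(Q_0)\}/r.$$

Since $W$ is bounded and continuous, Theorem 3.2 implies

$$\limsup_nE\,W(\hat Q_n,Q_0)^2\le4M^2F(Q_0)/r.\tag{16}$$

It remains to bound $F(Q_0)$. Under $Q_0$, the uniform bounds and Sobolev interpolation give

$$I(f_k\mid\mu_k)\le K_1\|f_k-\mu_k\|_{H^1}^2\le K_2\|f_k-\mu_k\|_2^{2-2/s}\le K_3\,KL(f_k,\mu_k)^{1-1/s},$$

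with constants depending only on $M$ and $s$. Write $X_k$ for the $k$th coordinate of $\mathbf X$. Conditioning reduces entropy, so the chain rule gives

$$\sum_kE\,KL(f_k,\mu_k)=\sum_k\{H(X_k\mid\mathbf X_{-k})-H(X_k\mid f)\}\le H(\mathbf X)-H(\mathbf X\mid f)=\mathrm{MI}.$$

By (15) and Jensen's inequality, $F(Q_0)/r\le K_3(\mathrm{MI}/r)^{1-1/s}$. With (16), this proves the first claim.

For the second claim, divide $[0,1]^q$ into $\lceil\sqrt r\rceil^q$ equal cubes, and let $\bar g$ be the uniform mixture of the densities $f_{z'}$ at their centers. If $z'$ is the center nearest to $z$, then

$$KL(f_z,f_{z'})\le\sum_k\int\frac{(f_{z,k}-f_{z',k})^2}{f_{z',k}}\le rM^3|z-z'|^2\le qM^3.$$

Therefore $\mathrm{MI}\le E\,KL(f_Z,\bar g)\le q\log(1+\sqrt r)+qM^3$. ∎

## References

Allman, E.S., Matias, C., and Rhodes, J.A. (2009), "Identifiability of parameters in latent structure models with many observed variables," *The Annals of Statistics*, 37, 3099–3132.

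Barron, A.R. (1986), "Entropy and the central limit theorem," *The Annals of Probability*, 14, 336–342.

Barron, A.R., and Cover, T.M. (1991), "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

Bartholomew, D.J. (1984), "The foundations of factor analysis," *Biometrika*, 71, 221–232.

Della Riccia, G., and Shapiro, A. (1982), "Minimum rank and minimum trace of covariance matrices," *Psychometrika*, 47, 443–448.

Du Roy de Chaumaray, M., Levine, M., and Marbac, M. (2025), "Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures," arXiv:2511.04226.

Eggermont, P.P.B., and LaRiccia, V.N. (1995), "Maximum smoothed likelihood density estimation for inverse problems," *The Annals of Statistics*, 23, 199–220.

Ghosal, S., and van der Vaart, A.W. (2001), "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *The Annals of Statistics*, 29, 1233–1263.

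Good, I.J., and Gaskins, R.A. (1971), "Nonparametric roughness penalties for probability densities," *Biometrika*, 58, 255–277.

Hall, P., and Zhou, X.H. (2003), "Nonparametric estimation of component distributions in a multivariate mixture," *The Annals of Statistics*, 31, 201–224.

Holland, P.W. (1990), "The Dutch identity: a new tool for the study of item response models," *Psychometrika*, 55, 5–18.

Hu, Y., and Schennach, S.M. (2008), "Instrumental variable treatment of nonclassical measurement error models," *Econometrica*, 76, 195–216.

Kwon, C., and Mbakop, E. (2021), "Estimation of the number of components of nonparametric multivariate finite mixture models," *The Annals of Statistics*, 49, 2178–2205.

Laird, N.M., and Ware, J.H. (1982), "Random-effects models for longitudinal data," *Biometrics*, 38, 963–974.

Levine, M., Hunter, D.R., and Chauveau, D. (2011), "Maximum smoothed likelihood for multivariate mixtures," *Biometrika*, 98, 403–416.

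Lindsay, B.G. (1983), "The geometry of mixture likelihoods: a general theory," *The Annals of Statistics*, 11, 86–94.

Saunderson, J., Chandrasekaran, V., Parrilo, P.A., and Willsky, A.S. (2012), "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM Journal on Matrix Analysis and Applications*, 33, 1395–1416.

Slonim, N., Friedman, N., and Tishby, N. (2006), "Multivariate information bottleneck," *Neural Computation*, 18, 1739–1789.

Stam, A.J. (1959), "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 2, 101–112.

"Sufficient conditions for the identifiability of exponential-family recognition-parametrised models," preprint, arXiv:2612.49199.

Wyner, A.D. (1975), "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, 21, 163–179.

Zhu, X., and Hunter, D.R. (2016), "Theoretical grounding for estimation in conditional independence multivariate finite mixture models," *Journal of Nonparametric Statistics*, 28, 683–701; arXiv:1504.04901.
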